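# Regularization of Continuous Monotone Variational Inequalities When Less Than a Third of the Operator Values Are Arbitrary

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the regularization of the variational inequality $\langle Az-y_0,x-z\rangle\ge f(z)-f(x)$, $\forall x\in D$, with a monotone operator $A$, in a separable reflexive Banach space whose norm is strictly convex and has the Kadec–Klee property. The operator is known through $N$ adaptively chosen measurements. A fraction $\eta$ of them may be completely arbitrary, and the others have error level $h$. The fraction $\eta$ stays fixed while $h\to0$ and $N=N(h)\to\infty$. For solvable problems with continuous $A$, we construct a method that converges strongly to the solution of minimal norm whenever $\eta<1/3$. No deterministic method does so for $\eta>1/3$, already for equations. The corresponding exact bound is $1/2$ for Hölder continuous operators, and $1/(n+2)$ for bounded, possibly discontinuous monotone operators on the unit ball of $\mathbb R^n$. For demicontinuous operators we obtain weak convergence when $\eta<1/3$ and $D$ is bounded. We also recover their whole solution set, in the sense of Mosco, when the operator is corrupted on a set whose measure tends to zero.

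## Keywords

Ill-Posed Problem, Variational Inequality, Monotone Operator, Regularization Method, Gross Errors, Breakdown Point

## 1. Introduction

We consider the problem of finding $z\in D$ such that

$$\langle Az-y_0,x-z\rangle\ge f(z)-f(x),\quad\forall x\in D. \tag{1}$$

Here $D$ is a closed convex subset of a real reflexive Banach space $X$, the operator $A:D\to X^*$ is monotone, and $f$ is proper, convex and lower semicontinuous. The problem is in general ill-posed.

Its regularization by adding a small multiple of the duality mapping goes back to Browder [2], and is developed in the book of Alber and Ryazantseva [4]. Convergence rates were obtained by Liu and Nashed [5] and by Plato and Hofmann [7]. Liskovets [3], Thuy [6] and Kinh [1] allowed the perturbed operator $A_h$ to be non-monotone. In [1] it is arbitrary, subject to

$$\|y_\delta-y_0\|\le\delta,\qquad\|A_hx-Ax\|\le hg(\|x\|),\quad\forall x\in D. \tag{2}$$

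Condition (2) still requires every value of the operator to be nearly right. Remark 2.1 of [1] shows that two forms of the regularized inequality react differently when $A$ is altered at a single point. This leads to our question: how many of the values have to be right at all?

Gross errors have been treated in other settings. Hohage and Werner [8] studied impulsive noise in the right-hand side, on a set whose measure tends to zero. De, Khanna, Li and Nikpey [9] minimized well-conditioned convex functions corrupted on a set of given volume, with an accuracy determined by that volume. Candès and Tao [10] corrected a fixed fraction of errors in finite linear systems under a restricted isometry condition. We know of no earlier convergent method for (1) that allows a fixed fraction of arbitrary values. Repeating each of $M$ measurements equally often and taking a majority does not help, because a fraction $1/M$ of errors can destroy one value completely.

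We let the method choose the points at which $A-y_0$ is measured, and we ask for strong convergence to the solution of minimal norm. The supremum of the fractions of arbitrary answers that a deterministic method can tolerate is called the breakdown point. Under the assumptions on $X$ stated in Section 2, we prove the following.

| Monotone operators | Breakdown point |
|---|---|
| Hölder continuous | $1/2$ |
| continuous, or uniformly continuous | $1/3$ |
| bounded, possibly discontinuous, on the unit ball of $\mathbb R^n$ ($f=0$) | $1/(n+2)$ |

In the first two rows the methods work for all $D$ and $f$, and the bounds are exact for $D=X$, $f=0$. The main step is a regularization method that accepts an entirely arbitrary perturbed operator and names *two* of its values. It converges as soon as those two values are accurate.

The numbers $1/2$ and $1/3$ are familiar from searching with lies; see Berlekamp [11], Rivest et al. [12], and Spencer and Winkler [13]. Lemma 3.2 is the adversary argument of that theory. Lemma 3.1 adapts the cancellation of Boyer and Moore [14] and the backtracking of Feige et al. [15]. The connection between regularizability and Baire's theory is due to Vinokurov [16].

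For merely hemi-continuous operators, the class considered in [1], our answer is partial (Subsection 3.2). We do not decide whether strong convergence with a fixed positive fraction of errors is possible for them. Apart from Theorem 3.2, we make no claim about computational cost.

Section 2 presents the method depending on two values. Section 3 applies it to measurements with gross errors and proves that the bounds are exact.

## 2. Regularization Method Depending on Two Values of the Operator

Throughout, $X\ne\{0\}$ is a separable *E-space*. This means that $X$ is reflexive and strictly convex, and that $x_j\rightharpoonup x$ and $\|x_j\|\to\|x\|$ imply $x_j\to x$. Every separable reflexive space has an equivalent norm of this kind [18].

Put
$$F=A-y_0,\qquad C=D\cap\operatorname{dom}f,\qquad f_\alpha=f+\frac\alpha2\|\cdot\|^2.$$
We assume $C\neq\varnothing$, and that $D$ and $f$ are known exactly. Since $f$ has a continuous affine minorant, $f(x)\ge-K(1+\|x\|)$. The letter $K$ denotes constants that may depend on the problem.

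An operator is *demicontinuous* if it maps convergent sequences to weakly convergent ones. A monotone hemi-continuous operator on an open subset of $X$ is demicontinuous [17]. A set $G\subset C$ is called *$f$-dense* if the pairs $(a,f(a))$, $a\in G$, are dense in the graph of $f|_C$.

Let $Z_0$ be the solution set of (1), assumed nonempty. We need the following form of Minty's lemma.

**Lemma 2.1.** Let $F$ be monotone and demicontinuous, and let $G$ be $f$-dense. A point $z\in D$ belongs to $Z_0$ if and only if
$$\langle Fa,a-z\rangle\ge f(z)-f(a),\quad\forall a\in G. \tag{3}$$

**Proof.** Necessity follows from monotonicity. Conversely, (3) gives $z\in C$, and it extends to all $a\in C$ by density and demicontinuity. For $x\in C$ and $0<t<1$, take $a=z+t(x-z)$. Convexity of $f$ gives $\langle Fa,x-z\rangle\ge f(z)-f(x)$. Now let $t\to0$. ∎

Thus $Z_0$ is closed and convex. It has a unique element $z_*$ of minimal norm, called the *normal solution*.

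We now construct the method. Fix an $f$-dense sequence $a_1,a_2,\dots$ in $C$, and put $c_i=i(1+\|a_i\|)$. There are two variants, which use different seminorms on $X^*$:
$$|w|=\|w\|\quad\text{(strong variant)},\qquad |w|=\sup_i\frac{|\langle w,a_i\rangle|}{c_i}\quad\text{(weak variant)}.$$
In both variants $|w|\le\|w\|$ and $|\langle w,a_i\rangle|\le c_i|w|$.

For an integer $j\ge1$, let $\rho=1/j$, and let $\Sigma_j$ be the simplex of probability vectors in $\mathbb R^j$. For $\lambda,s\in\Sigma_j$, put
$$x(\lambda)=\sum_i\lambda_ia_i,\qquad c(\lambda)=\sum_i\lambda_ic_i,\qquad d(\lambda,s)=\sum_ic_i|\lambda_i-s_i|.$$
Then $\|x(\lambda)-x(s)\|\le d(\lambda,s)$, and
$$|\langle w,x(\lambda)-x(s)\rangle|\le|w|\,d(\lambda,s),\qquad|\langle w,x(\lambda)\rangle|\le|w|\,c(\lambda). \tag{4}$$

Choose a finite set $S_j\subset\Sigma_j$ of *nodes* such that each $\lambda\in\Sigma_j$ has a node $s$ with $d(\lambda,s)<\rho$. A *table* is any map $T:S_j\to X^*$. The entry $T(s)$ is meant to approximate $Fx(s)$, but nothing is assumed about it. Put
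$$\pi_s(\lambda)=\frac{(\rho-d(\lambda,s))_+}{\sum_{s'\in S_j}(\rho-d(\lambda,s'))_+},\qquad\chi_s(\lambda)=\min\{1,(2-d(\lambda,s)/\rho)_+\},$$
and define the following continuous functions of $\lambda$:
$$v=\sum_s\pi_sT(s),\qquad\omega=\max_{s,s'}\chi_s\chi_{s'}|T(s)-T(s')|,\qquad\tau=\omega+\rho(1+|v|). \tag{5}$$
So $v$ interpolates the table, and $\omega$ measures its oscillation near $\lambda$.

Write $x=x(\lambda)$ and $\varphi=\sum_i\lambda_if_\alpha(a_i)$. By convexity, $\varphi\ge f_\alpha(x)$. For $\alpha>0$, put
$$\psi(w,\alpha)=\inf_{z\in C}\{\langle w,z\rangle+f_\alpha(z)\},\qquad\gamma=\langle v,x\rangle+\varphi-\psi(v,\alpha)\ge0. \tag{6}$$
The function $\psi$ is finite and locally Lipschitz on $X^*\times(0,\infty)$, because locally the infimum may be restricted to a fixed bounded set.

The regularized problem is to find $\lambda\in\Sigma_j$ and $\alpha$ such that
$$\langle v,x-a_i\rangle+\varphi-f_\alpha(a_i)+2\tau c(\lambda)\le2\tau c_i,\quad i=1,\dots,j, \tag{7}$$
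where
$$\alpha=\min\{1,\sqrt{\tau+\gamma}\}\quad\text{(strong variant)},\qquad\alpha=0\quad\text{(weak variant)}. \tag{8}$$

The term $2\tau c(\lambda)$ is a second stabilizer. Where the table oscillates, it pushes the solution towards a fixed compact set, on which the exact operator cannot oscillate at small scales.

**Theorem 2.1.** For every table, problem (7), (8) has a solution in both variants.

**Proof.** Put $p_i=\langle v,a_i\rangle+f_\alpha(a_i)+2\tau c_i$, and let $\Pi$ be the Euclidean projection onto $\Sigma_j$. Inequality (7) says that $\sum_l\lambda_lp_l\le p_i$ for all $i$. This is equivalent to $\lambda=\Pi(\lambda-p)$. In the strong variant, the map
$$(\lambda,\alpha)\mapsto\big(\Pi(\lambda-p),\ \min\{1,\sqrt{\tau+\gamma}\}\big)$$
sends $\Sigma_j\times[\sqrt\rho,1]$ continuously into itself, so Brouwer's theorem applies. In the weak variant, use its first component with $\alpha=0$. ∎

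For each table we fix one solution and call $x=x(\lambda)$ the *approximate solution*. We also fix two nodes:

- $s^1$ is a node with $d(\lambda,s^1)<\rho$;
- $s^2$ maximizes $|T(s)-T(s^1)|$ among the nodes with $d(\lambda,s)<2\rho$.

We have $\chi_{s^1}=1$, and $\chi_s=1$ whenever $\pi_s>0$. Also $\chi_s=0$ when $d(\lambda,s)\ge2\rho$. Hence
$$|v-T(s^1)|\le\omega\le2|T(s^1)-T(s^2)|. \tag{9}$$

In the rest of this section we consider any sequence of tables with $j\to\infty$, and we omit the index. Our only assumption on the tables is
$$\|T(s^1)-Fx(s^1)\|\le\rho,\qquad\|T(s^2)-Fx(s^2)\|\to0. \tag{10}$$

**Lemma 2.2.** Let $F$ be monotone. Assume that it is continuous in the strong variant, and demicontinuous in the weak variant. If (10) holds, then
$$\langle Fa_i,x-a_i\rangle+\varphi-f_\alpha(a_i)+\tau c(\lambda)\le K_i\tau,\quad i\le j, \tag{11}$$
where $K_i=3c_i+2+\|Fa_i\|$. Moreover, $\tau\to0$.

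**Proof.** Put $x'=x(s^1)$. By (5), (9) and (10),
$$|v-Fx'|\le\tau,\qquad\rho|v|\le\tau,\qquad\|x-x'\|\le\rho\le\tau. \tag{12}$$
For every $z\in D$, monotonicity gives
$$\langle v,x-z\rangle\ge\langle v,x-x'\rangle+\langle v-Fx',x'-z\rangle+\langle Fz,x'-z\rangle. \tag{13}$$
Take $z=a_i$. From (4), (12) and $c(s^1)\le c(\lambda)+1$ we obtain
$$\langle v,x-a_i\rangle\ge\langle Fa_i,x-a_i\rangle-\tau\big(c(\lambda)+c_i+2+\|Fa_i\|\big).$$
Together with (7), this proves (11).

Suppose that $\tau\ge\tau_0>0$ along a subsequence. Use (11) with $i=1$ and $\varphi\ge-K(1+\|x\|)$, and divide by $\tau$. For every integer $l\geq1$ this gives
$$c(\lambda)\le K(1+\|x\|)\le K\sum_i\frac{\lambda_ic_i}{i}\le K\Big(\max_{i\le l}c_i+\frac{c(\lambda)}l\Big).$$
Taking $l\ge2K$ shows that $c(\lambda)$ is bounded. Since $\|\sum_{i>l}\lambda_ia_i\|\le c(\lambda)/l$ for every $l$, the points $x$ form a relatively compact set. Along a further subsequence, $x$, $x(s^1)$ and $x(s^2)$ converge to the same point $\bar x\in D$.

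In both variants $F$ is continuous with respect to the seminorm $|\cdot|$ on $X^*$. For the weak variant this follows from demicontinuity and $\|a_i\|/c_i\to0$. Hence (10) gives $|T(s^1)-F\bar x|\to0$ and $|T(s^2)-F\bar x|\to0$. By (9), $\omega\to0$ and $|v|$ is bounded. So $\tau\to0$ along this subsequence, a contradiction. ∎

**Theorem 2.2.** Let $F$ be monotone and demicontinuous, and let (10) hold in the weak variant. Then the limit of every weakly convergent subsequence of the approximate solutions belongs to $Z_0$.

**Proof.** Let $x\rightharpoonup z$. Then $z\in D$. In (11) we have $\varphi\ge f(x)$ and $\tau\to0$. Weak lower semicontinuity of $f$ gives (3) for every $a=a_i$, and Lemma 2.1 applies. ∎

**Theorem 2.3.** Let $F$ be monotone and continuous, and let (10) hold in the strong variant. Then the approximate solutions converge strongly to $z_*$.

**Proof.** We first show that $\alpha\to0$. Suppose that $\alpha\to\bar\alpha>0$ along a subsequence. By (11) with $i=1$ and $\varphi\ge f_\alpha(x)$, the points $x$ are bounded. We may therefore assume $x\rightharpoonup\bar x\in D$. By (11),
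$$\limsup\varphi\le f_{\bar\alpha}(a_i)+\langle Fa_i,a_i-\bar x\rangle\quad\text{for all }i.$$
In particular, $\bar x\in C$. Approximating $(\bar x,f(\bar x))$ by the pairs $(a_i,f(a_i))$, we obtain $\limsup\varphi\le f_{\bar\alpha}(\bar x)$.

On the other hand, $\varphi\ge f(x)+\frac\alpha2\|x\|^2$, and both $f$ and the norm are weakly lower semicontinuous. Hence $\varphi\to f_{\bar\alpha}(\bar x)$ and $\|x\|\to\|\bar x\|$. Since $X$ is an E-space, $x\to\bar x$. By (12) and continuity, $v\to F\bar x$ in norm. Passing to the limit in (7), we find
$$\langle F\bar x,\bar x\rangle+f_{\bar\alpha}(\bar x)\le\inf_i\{\langle F\bar x,a_i\rangle+f_{\bar\alpha}(a_i)\}=\psi(F\bar x,\bar\alpha).$$
Thus $\gamma\to0$, and (8) gives $\alpha\to0$, a contradiction.

So $\alpha\to0$, and eventually $\tau+\gamma=\alpha^2$. By (12) and (13) with $z=z_*$,
$$\langle v,x-z_*\rangle\ge\langle Fz_*,x-z_*\rangle-K\tau(1+\|x\|)\ge f(z_*)-f(x)-K\tau(1+\|x\|).$$
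Taking $z=z_*$ in (6), we deduce
$$\alpha^2\ge\gamma\ge\frac\alpha2\big(\|x\|^2-\|z_*\|^2\big)-K\alpha^2(1+\|x\|).$$
Therefore $\limsup\|x\|\le\|z_*\|$. Since $\alpha\to0$, the proof of Theorem 2.2 shows that all weak subsequential limits lie in $Z_0$. They must all equal $z_*$. Hence $x\rightharpoonup z_*$ and $\|x\|\to\|z_*\|$, and so $x\to z_*$. ∎

**Remark 2.1.** Theorem 2.3 uses no modulus of continuity of $F$, no bound for $\|z_*\|$, and no boundedness of $F$ on bounded sets. The nodes $s^1,s^2$ depend on the whole table, so correcting one entry can move both of them. The next section deals with this difficulty.

## 3. Regularizer of the Variational Inequality with Gross Errors

### 3.1. Regularization Method with a Fixed Fraction of Errors: Strong Stability

Let $g\ge1$ be a known continuous function on $[0,\infty)$. A *measurement* at $x\in D$ returns an *answer* $w\in X^*$. The answer is *correct* if
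$$\|w-Fx\|\le hg(\|x\|). \tag{14}$$
This covers both errors in (2), after replacing $h$ by $h+\delta$ and $g$ by $1+g$. Incorrect answers are arbitrary. Repeated measurements at one point are counted separately and may have different answers.

**Definition 3.1.** A *method* assigns to each sufficiently small $h>0$ an integer $N=N(h)$, with $N(h)\to\infty$ as $h\to0$. It makes $N$ measurements, each at a point determined by $h$ and the previous answers. It then produces an output determined by $h$ and all the answers. A run is *$\eta$-admissible* for $F$ if at most $\eta N$ of its answers are incorrect.

Let $Z_h^\eta$ be the set of outputs of all $\eta$-admissible runs. The method *tolerates* $\eta$ on a class of operators if, for every solvable problem in that class,
$$\beta(Z_h^\eta,\{z_*\}):=\sup_{z\in Z_h^\eta}\|z-z_*\|\to0\quad\text{as }h\to0.$$
The *breakdown point* of the class is the supremum of the fractions tolerated by some method.

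The positions and values of the errors may thus be chosen with full knowledge of the method.

The next lemma shows how to find a table whose named entries are accurate. Let $S$ be a finite set of nodes, with a point $x(s)\in D$ for each node. Suppose that correct answers at these points have error at most $\sigma$. An *$m$-rule* does one of two things with each table on $S$: it *names* a nonempty set of at most $m$ nodes, or it *rejects* two entries.

**Lemma 3.1.** Suppose that an $m$-rule never rejects a pair of correct answers. There is a procedure with $N$ measurements that has the following property. If at most $k$ answers are incorrect and $N\ge|S|+(m+1)k$, it ends with a table $T$ for which the rule names a set of nodes, and
$$\|T(s)-Fx(s)\|\le2N\sigma$$
at every named node. The procedure does not use $k$.

**Proof.** The procedure has two states. It starts in the first, with no entries.

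*Filling.* Measure at a node that has no entry, and enter the answer. As soon as the table is complete, apply the rule. If it rejects two entries, discard them and continue filling. If it names $q\le m$ nodes, form the list $w_1,\dots,w_q$ of their entries and start checking.

*Checking.* Let the current list be $w_1,\dots,w_l$, with $l\ge q$. Measure at the node of $w_{l+1-q}$, and call the answer $w$.

1. If $\|w-w_{l+1-q}\|\le2\sigma$, append $w$ to the list.
2. Otherwise, if $l\ge2q$, discard $w$ and the last $q$ members of the list.
3. Otherwise, discard $w$, the members $w_{q+1},\dots,w_l$, and the table entry $w_{l+1-q}$. Return to filling.

The list runs cyclically through the named nodes. Successive members at the same node differ by at most $2\sigma$.

Each discarded group has at most $m+1$ answers, and at least one of them is incorrect. Suppose that $b$ groups have been discarded once the $N$-th answer has been processed. Then $b\le k$, and at most $k-b$ retained answers are incorrect. The number of retained answers is at least
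$$N-(m+1)b\ge|S|+(m+1)(k-b).$$
During filling, fewer than $|S|$ answers are retained. So the procedure ends in the checking state, with $l-q\ge q(k-b)$. Each named node therefore has at least $k-b+1$ members in the list, and one of them is correct. The chain from that member to the table entry gives the estimate. ∎

We call $F$ *Hölder continuous* if there are $L,\nu>0$ such that $\|Fx-Fx'\|\le L\|x-x'\|^\nu$ whenever $x,x'\in D$ and $\|x-x'\|\le1$.

**Theorem 3.1.**

1. There is a method that tolerates every $\eta<1/3$ on the class of continuous monotone operators.
2. There is a method that tolerates every $\eta<1/2$ on the class of Hölder continuous monotone operators.

The methods do not use $\eta$, $L$ or $\nu$.

**Proof.** Put $N_j=j|S_j|$. Choose a strictly decreasing sequence $h_j\to0$ such that
$$\sigma_j:=h_j\max_{s\in S_j}g(\|x(s)\|)\le\frac1{2jN_j}.$$
For $h_{j+1}<h\le h_j$, run the procedure of Lemma 3.1 with $S_j$, $N_j$ and $\sigma_j$, and with the rule given below. Output the approximate solution of the final table in the strong variant. If that table is incomplete, output $a_1$. When $(m+1)\eta<1$, we have $N_j\ge|S_j|+(m+1)\eta N_j$ for all large $j$.

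1) Use the 2-rule that always names $s^1$ and $s^2$. By Lemma 3.1, condition (10) holds along every sequence of admissible runs with $h\to0$. Theorem 2.3 gives the assertion.

2) Put $\theta_j=1/\log(j+1)$. Use the 1-rule that rejects the entries at $s^1,s^2$ if
$$\|T(s^1)-T(s^2)\|>\theta_j+2\sigma_j,$$
and otherwise names $s^1$. Since $\|x(s^1)-x(s^2)\|<3/j$, for large $j$ and every table we have
$$\|Fx(s^1)-Fx(s^2)\|\le L(3/j)^\nu\le\theta_j.$$
So a pair of correct answers is never rejected. By Lemma 3.1, the final table satisfies the first condition in (10). Its pair is not rejected, and hence
$$\|T(s^2)-Fx(s^2)\|\le2\theta_j+2\sigma_j+1/j\to0.$$
Theorem 2.3 applies again. ∎

For Lipschitz operators on a Hilbert space the tables can be avoided, and there is an explicit error estimate. Let $D$ have diameter $R<\infty$, let $F$ be monotone and $L$-Lipschitz, and let $0<\alpha\le L$. Put
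$$t=\frac\alpha{L^2},\qquad\kappa=\frac{\alpha^2}{L^2},\qquad q=(1+\kappa)^{-1/2},\qquad\sigma=h\sup_{x\in D}g(\|x\|),$$
$$P(x,w)=\arg\min_{z\in D}\Big\{\langle w,z\rangle+f_\alpha(z)+\frac{\|z-x\|^2}{2t}\Big\}.$$

Start with a list consisting of one point $x_0\in D$. When the list is $x_0,\dots,x_l$, obtain an answer $w$ at $x_l$ and compute $x'=P(x_l,w)$. Append $x'$ if $l=0$ or if
$$\|x'-x_l\|\le q\|x_l-x_{l-1}\|+2t\sigma.$$
Otherwise delete $x_l$. Let $z_\alpha$ be the exact regularized solution, that is, the solution of (1) with $f_\alpha$ in place of $f$.

**Theorem 3.2.** In this setting, suppose that at most $k$ of $N>2k$ answers are incorrect. Then the last point $z$ of the final list satisfies
$$\|z-z_\alpha\|\le\frac{8R}\kappa\,q^{N-2k-1}+\Big(8N+\frac{36}\kappa\Big)\frac\sigma\alpha.$$

**Proof.** The point $P(x,w)$ is a $(1+\kappa)^{-1}$-Lipschitz function of $x-tw$. By monotonicity, $I-tF$ is $\sqrt{1+\kappa}$-Lipschitz. So $x\mapsto P(x,Fx)$ is a $q$-contraction of $D$, and its fixed point is $z_\alpha$. A correct answer evaluates this map with error at most $t\sigma$.

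At each deletion, therefore, either the new answer or the answer that produced $x_l$ is incorrect. We discard both. If there are $b$ deletions, the final list has $l=N-2b$ steps, and at most $k-b$ of them come from incorrect answers. Hence some step $x_i\mapsto x_{i+1}$ with $i\ge l-1-(k-b)\ge N-2k-1$ comes from a correct answer.

Since $1-q\ge\kappa/4$, the test for appending gives
$$r_u:=\|x_{u+1}-x_u\|\le q^uR+8\sigma/\alpha,\quad u<l.$$
Now add the inequalities
$$\|x_i-z_\alpha\|\le\frac{r_i+t\sigma}{1-q},\qquad\|z-x_i\|\le\sum_{u=i}^{l-1}r_u.\qquad∎$$

### 3.2. Demicontinuous Operators: Weak Stability and the Whole Solution Set

As in [1], a family of sets *B-weakly converges* to $Z_0$ if its members are eventually contained in each weakly open set containing $Z_0$.

**Theorem 3.3.** Let $D$ be bounded. There is a method such that, for every monotone demicontinuous $F$ and every $\eta<1/3$, the sets $Z_h^\eta$ B-weakly converge to $Z_0$ as $h\to0$.

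**Proof.** Use the method of Theorem 3.1, part 1, with the weak variant. Since $D$ is bounded, every sequence of outputs with $h\to0$ has a weakly convergent subsequence. By Lemma 3.1 and Theorem 2.2, its limit lies in $Z_0$. ∎

When the amount of corruption tends to zero, the whole solution set can be recovered, and no adaptivity is needed. As in [1], we evaluate the perturbed operator at the test point.

Let $\mu$ be a Borel probability measure on $C$ for which every set of full measure is $f$-dense. Any measure charging all the $a_i$ has this property. Let $T:C\to X^*$ be a Borel map such that $w=Tx$ satisfies (14) outside a set of $\mu$-measure at most $\eta$. For $z\in C$, put
$$\Phi_T(z)=\int_C\frac{\big(\langle Tx,z-x\rangle+f(z)-f(x)\big)_+}{(1+\|Tx\|)\,g(\|x\|)\,(1+\|x\|+|f(x)|)}\,d\mu(x).$$
With $\Delta=(h,\eta,\varepsilon)$, define $Z_\Delta=\{z\in C:\Phi_T(z)\le\varepsilon\}$. This set is convex for every $T$.

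**Theorem 3.4.** Let $F$ be monotone and demicontinuous, and let $\varepsilon\to0$ and $(h+\eta)/\varepsilon\to0$. Then:

1. every solution eventually belongs to $Z_\Delta$;
2. every weak limit of a sequence of points $z_\Delta\in Z_\Delta$ is a solution.

Thus $Z_\Delta\to Z_0$ in the sense of Mosco [19]. If $z_\Delta\in Z_\Delta$ and $\|z_\Delta\|\le\inf_{z\in Z_\Delta}\|z\|+\varepsilon$, then $z_\Delta\to z_*$.

**Proof.** Put $M=\|z-x\|+|f(z)-f(x)|$. The function
$$w\mapsto\frac{(\langle w,z-x\rangle+f(z)-f(x))_+}{1+\|w\|}$$
takes values in $[0,M]$ and is $2M$-Lipschitz. Hence
$$|\Phi_T(z)-\Phi_F(z)|\le(2h+\eta)\big(1+\|z\|+|f(z)|\big). \tag{15}$$
By Lemma 2.1, $Z_0=\{z\in C:\Phi_F(z)=0\}$. This proves assertion 1.

Let $z_\Delta\rightharpoonup z$. The values $f(z_\Delta)$ are bounded below, and (15) gives $\Phi_F(z_\Delta)\le o(1)(1+|f(z_\Delta)|)$. If $f(z_\Delta)\to\infty$ along a subsequence, Fatou's lemma gives $\liminf\Phi_F(z_\Delta)/f(z_\Delta)>0$ along it, a contradiction. So $f(z_\Delta)$ is bounded, $z\in C$, and $\Phi_F(z_\Delta)\to0$. Fatou's lemma and weak lower semicontinuity of $f$ give $\Phi_F(z)=0$. This proves assertion 2.

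In the last statement, assertion 1 gives $\limsup\|z_\Delta\|\le\|z_*\|$. Assertion 2 and the E-property then give strong convergence. ∎

### 3.3. Exactness of the Bounds

Fix a method, a level $h$, and operators $F_0,\dots,F_m$, with $m\ge1$. Call a point *reachable* if it is measured in some run in which every answer is the exact value of one of these operators. There are only finitely many reachable points.

**Lemma 3.2.** Suppose that at each reachable point at least $m$ of the $m+1$ operators have the same value. If $N\le(m+1)k$, there are a run and two of the operators such that, for each of the two, all but at most $k$ answers are its exact values.

**Proof.** Let $e_i$ count the answers given so far that differ from the value of $F_i$. Call $F_i$ alive if $e_i\le k$. While at least three operators are alive, answer with a value shared by $m$ operators. When exactly two are alive, answer with the value of one whose count is largest.

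Each answer increases $\sum_i\min\{e_i,k\}$ by at most one, and ends the life of at most one operator. One of the last two can die only when both have count $k$. The sum then equals $(m+1)k\ge N$, so all $N$ answers have already been given. ∎

If $\eta>1/(m+1)$ and $k=\lfloor\eta N\rfloor$, the condition $N\le(m+1)k$ holds for all small $h$.

**Theorem 3.5.** Let $D=X$ and $f=0$.

1. No method tolerates a fraction $\eta>1/2$ on the Lipschitz monotone operators.
2. No method tolerates a fraction $\eta>1/3$ on the uniformly continuous monotone operators.
3. For $X=\ell_2$, assertion 2 remains true on the subclass of strictly monotone operators, for which the solution is unique.

**Proof.** Choose $e\in X$ and $e^*\in X^*$ with $\|e\|=\|e^*\|=\langle e^*,e\rangle=1$. We identify a continuous nondecreasing function $\phi:\mathbb R\to\mathbb R$ with the monotone operator $x\mapsto\phi(\langle e^*,x\rangle)e^*$. Its normal solution is $te$, where $t$ is the zero of $\phi$ nearest to $0$.

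1) The functions $t-1$ and $t+1$ have normal solutions $e$ and $-e$. By Lemma 3.2 with $m=1$, they have a common admissible run for every small $h$.

2) Suppose that a method tolerates $\eta>1/3$. We begin with a category argument. Let $\mathcal M$ be a nonempty set of operators of the class that is a Baire space in the uniform metric. Assume that their normal solutions lie within $1/8$ of a point $p$.

Let $E_l$ consist of those $F\in\mathcal M$ with the following property: for every $h\le1/l$, every run in which all but at most $\eta N$ answers have error strictly less than $h$ has its output within $1/4$ of $p$. The sets $E_l$ cover $\mathcal M$. They are closed, because a run that violates the property for $F$ also violates it for all operators uniformly close to $F$. Hence there are $l$, $F^0\in\mathcal M$ and $r>0$ such that
$$F\in\mathcal M,\quad\sup_x\|Fx-F^0x\|<r\quad\Longrightarrow\quad F\in E_l. \tag{16}$$

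Now let $\mathcal M$ consist of the bounded continuous nondecreasing functions $\phi$ with $\phi(7/8)\le-1$ and $\phi=0$ on $[1,2]$. This space is complete, its members are uniformly continuous, and we may take $p=e$. Let $\phi^0$ be the centre in (16). Define
$$\phi^+(t)=\phi^0(t)-\frac r3\min\{1,(2-t)_+\},\qquad\phi^-(t)=\max\{\phi^0(t),0\}.$$
Their normal solutions are $2e$ and $0$. Fix $h\le1/l$ so small that $N\le3\lfloor\eta N\rfloor$, and that all admissible outputs for $\phi^+$ and $\phi^-$ lie within $1/4$ of $2e$ and $0$, respectively.

Let $Q$ be the finite set of numbers $\langle e^*,x\rangle$ with $x$ reachable for the pair $\phi^+,\phi^-$. Choose a nondegenerate interval $[t_1,t_2]\subset(7/8,1)$, disjoint from $Q$, with $|\phi^0(t_1)|\le r/3$. Let $\phi$ be the continuous function that equals $\phi^+$ for $t\le t_1$, equals $\phi^-$ for $t\ge t_2$, and is affine in between. Then $\phi\in\mathcal M$ and $\sup|\phi-\phi^0|\le2r/3$. By (16), $\phi\in E_l$.

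On $Q$, each value of $\phi$ coincides with that of $\phi^+$ or of $\phi^-$. By induction on the number of measurements, the triple $\phi^-,\phi,\phi^+$ has the same reachable points as the pair. Lemma 3.2 with $m=2$ now gives a run whose output lies within $1/4$ of two of the points $0,e,2e$. This is impossible.

3) Let $\mathcal M$ consist of the operators $Fx=(\phi_i(x_i))_{i\ge1}$, where each $\phi_i$ is continuous and strictly increasing, $|\phi_i|\le2^{-i}$, and $\phi_i$ vanishes somewhere in $[-2^{-i-3},2^{-i-3}]$. These operators are uniformly continuous and strictly monotone, and their zeros have norm at most $1/8$. They form a nonempty $G_\delta$ subset of the complete space obtained by allowing nondecreasing $\phi_i$. So (16) holds with $p=0$.

Choose $i$ with $2^{1-i}<r$. Obtain $F^\pm$ from $F^0$ by replacing its $i$-th function with $\phi^\pm(t)=2^{-i}\tanh(t\mp1)$. The zeros of $F^\pm$ have $i$-th coordinate $\pm1$. Fix a small $h$ as before. Join $\phi^+$ to $\phi^-$ over an interval $[t_1,t_2]\subset(0,2^{-i-3})$ that contains no $i$-th coordinate of a reachable point. The resulting operator belongs to $E_l$ by (16). Lemma 3.2 gives an output whose $i$-th coordinate lies within $1/4$ of two of the numbers $-1,0,1$, a contradiction. ∎

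**Corollary 3.1.** For monotone equations in any nonzero separable E-space, the breakdown point is $1/3$ for continuous operators and for uniformly continuous operators. It is $1/2$ for Hölder continuous operators and for Lipschitz operators.

**Proof.** Combine Theorems 3.1 and 3.5. ∎

**Remark 3.1.** No fixed $\eta>0$ allows recovery of the whole solution set, even for Lipschitz operators on the unit disc of $\mathbb R^2$ with $f=0$. Take $m>1/\eta$ and $m$ disjoint nonempty caps $\{\langle u_i,x\rangle>c\}$ of the disc. Put $F_0=0$ and $F_ix=(\langle u_i,x\rangle-c)_+u_i$. The solution sets are distinct, and at each point at most one operator is nonzero. By Lemma 3.2, two fixed operators have a common admissible run for arbitrarily small $h$. The output sets of these runs cannot have two different Mosco limits.

### 3.4. Discontinuous Operators

Let $D$ be the closed unit ball of Euclidean $\mathbb R^n$, let $f=0$, and let $F:D\to\mathbb R^n$ be bounded and monotone. As in inequality (1) of [1], a solution is now a point $z\in D$ such that
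$$\langle Fx,x-z\rangle\ge0,\quad\forall x\in D. \tag{17}$$
The solution set is closed and convex.

**Theorem 3.6.** The breakdown point of this class is $1/(n+2)$.

**Proof.** Put $\rho=1/j$. Choose a finite set $S_j\subset D$ such that every point of $D$ is at distance less than $\rho$ from it. Given a table $T$, define $v(x)$ as in (5), using the Euclidean distance. Brouwer's theorem, applied to the projection of $x-v(x)-\sqrt\rho\,x$ onto $D$, gives $x\in D$ with
$$\langle v(x)+\sqrt\rho\,x,\ x-z\rangle\le0,\quad\forall z\in D.$$
By Carathéodory's theorem, $v(x)$ is a convex combination $\sum_s b_sT(s)$ over at most $n+1$ nodes, all within $\rho$ of $x$. Let the rule name these nodes. If their entries have error at most $\rho$, then
$$\sum_s b_s\langle Fs,s-z\rangle+\sqrt\rho\,\langle x,x-z\rangle\le K\rho,\quad\forall z\in D. \tag{18}$$

By monotonicity, (18) gives $\langle Fz,x-z\rangle\le K\sqrt\rho$. So all cluster points of $x$ as $j\to\infty$ solve (17). Applied to exact tables, this also proves that solutions exist. For $z=z_*$ the sum in (18) is nonnegative, and hence $\limsup\|x\|\le\|z_*\|$. Therefore $x\to z_*$. Lemma 3.1 with $m=n+1$, used as in Theorem 3.1, gives a method that tolerates every $\eta<1/(n+2)$.

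For the converse, let $u_0,\dots,u_n$ be the vertices of a regular simplex inscribed in the unit sphere. Put
$$p_*(x)=\max_i\langle u_i,x\rangle,\qquad p_l(x)=\max_{i\ne l}\langle u_i,x\rangle,\quad l=0,\dots,n.$$
To each of these $n+2$ convex functions assign the operator whose value is $u_i$, where $i$ is the least index attaining the maximum. This is a selection of the subdifferential, so it is bounded and monotone. At each point, at least $n+1$ of these operators agree.

For such a function $p$ with operator $F$, the solutions of (17) are exactly the minimizers of $p$ on $D$. Minimizers satisfy (17) by the subgradient inequality. Conversely, let $z$ solve (17), let $w\in D$, and put $x=z+t(w-z)$ with $0<t<1$. Then
$$p(w)\ge p(x)+\langle Fx,w-x\rangle\ge p(x),$$
and $t\to0$ gives $p(w)\ge p(z)$.

Since $\sum_iu_i=0$, the only minimizer of $p_*$ is $0$. Also $p_l(x)\ge-\langle u_l,x\rangle/n\ge-1/n$, with equality throughout exactly at $x=u_l$. So the $n+2$ problems have distinct solutions. Lemma 3.2 with $m=n+1$ excludes every $\eta>1/(n+2)$. ∎

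**Corollary 3.2.** No method tolerates a positive fraction of errors on the class of all bounded monotone operators on the unit ball of $\ell_2$.

**Proof.** For each $n$, place $u_0,\dots,u_n$ in an $n$-dimensional subspace of $\ell_2$. The operators above have the distinct normal solutions $0,u_0,\dots,u_n$. Lemma 3.2 excludes $\eta>1/(n+2)$, and $n$ is arbitrary. ∎

## References

[1] Kinh, N.V. (2023) Regularization Methods to Approximate Solutions of Variational Inequalities. *Open Journal of Optimization*, **12**, 34-60.

[2] Browder, F.E. (1966) Existence and Approximation of Solutions of Nonlinear Variational Inequalities. *Proceedings of the National Academy of Sciences of the USA*, **56**, 1080-1086.

[3] Liskovets, O.A. (1983) Solution of the First Kind Operator Equations with Non-Monotone Perturbations. *Doklady Akademii Nauk*. (In Russian; references [17] and [18] of [1].)

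[4] Alber, Y. and Ryazantseva, I. (2006) Nonlinear Ill-Posed Problems of Monotone Type. Springer, Dordrecht.

[5] Liu, F. and Nashed, M.Z. (1998) Regularization of Nonlinear Ill-Posed Variational Inequalities and Convergence Rates. *Set-Valued Analysis*, **6**, 313-344.

[6] Thuy, N.T.T. (2011) Regularization of Ill-Posed Mixed Variational Inequalities with Non-Monotone Perturbations. *Journal of Inequalities and Applications*, **2011**, Article 25.

[7] Plato, R. and Hofmann, B. (2018) Convergence Rates of a Penalized Variational Inequality Method for Nonlinear Monotone Ill-Posed Equations in Hilbert Spaces. arXiv:1806.00743.

[8] Hohage, T. and Werner, F. (2014) Convergence Rates for Inverse Problems with Impulsive Noise. *SIAM Journal on Numerical Analysis*, **52**, 1203-1221.

[9] De, A., Khanna, S., Li, H. and Nikpey, H. (2021) Approximate Optimization of Convex Functions with Outlier Noise. *Advances in Neural Information Processing Systems*, **34**.

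[10] Candès, E.J. and Tao, T. (2005) Decoding by Linear Programming. *IEEE Transactions on Information Theory*, **51**, 4203-4215.

[11] Berlekamp, E.R. (1968) Block Coding for the Binary Symmetric Channel with Noiseless, Delayless Feedback. In: Mann, H.B., Ed., *Error Correcting Codes*, Wiley, New York.

[12] Rivest, R.L., Meyer, A.R., Kleitman, D.J., Winklmann, K. and Spencer, J. (1980) Coping with Errors in Binary Search Procedures. *Journal of Computer and System Sciences*, **20**, 396-404.

[13] Spencer, J. and Winkler, P. (1992) Three Thresholds for a Liar. *Combinatorics, Probability and Computing*, **1**, 81-93.

[14] Boyer, R.S. and Moore, J.S. (1991) MJRTY: A Fast Majority Vote Algorithm. In: *Automated Reasoning: Essays in Honor of Woody Bledsoe*, Kluwer, Dordrecht, 105-117.

[15] Feige, U., Raghavan, P., Peleg, D. and Upfal, E. (1994) Computing with Noisy Information. *SIAM Journal on Computing*, **23**, 1001-1018.

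[16] Vinokurov, V.A. (1971) The Concept of the Regularizability of Discontinuous Mappings. *USSR Computational Mathematics and Mathematical Physics*, **11**, No. 5.

[17] Kato, T. (1967) Demicontinuity, Hemicontinuity and Monotonicity. II. *Bulletin of the American Mathematical Society*, **73**, 886-889.

[18] Deville, R., Godefroy, G. and Zizler, V. (1993) Smoothness and Renormings in Banach Spaces. Longman, Harlow.

[19] Mosco, U. (1969) Convergence of Convex Sets and of Solutions of Variational Inequalities. *Advances in Mathematics*, **3**, 510-585.
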